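# Optimal Rates of Convergence and CLTs for Monte Carlo with Suspended Runs

Claude

*Autonomous unpublished manuscript*

**Abstract** When the time $\tau$ needed to generate an observation $X$ has infinite mean, the sample mean converges more slowly than $c^{-1/2}$ in the computer budget $c$. We ask how much of this loss is caused by finishing each run before starting the next. The sampler is a black box whose runs can be suspended and resumed free of charge. For outputs with a bounded $q$th central moment, $1<q\le\infty$, the minimax error over all schedules and estimators has order $(E\min(1,\tau/c)^p)^{1-1/q}$, where $p=\min(1,q/(2q-2))$. This holds for every law of $\tau$ and every budget $c\ge 3$ with $P(\tau>c/3)\le 1/8$. One procedure attains this order without knowing $q$ or the law. Thus scheduling cannot improve the worst-case rate if only the variance is bounded, whereas for bounded outputs the canonical rate is attainable exactly when $E\sqrt\tau<\infty$. When $q>2$ and $E\min(\tau,c)^p$ is slowly varying, we also prove central limit theorems (CLTs) and find the exact minimax constant. We apply the results to debiased multilevel Monte Carlo (MLMC).

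**Keywords** Monte Carlo estimator efficiency · Infinite mean generation time · Preemptive scheduling · Minimax rates · Central limit theorems

## 1 Introduction

A Monte Carlo algorithm is usually judged by the product of its variance and its mean run time. To compute $z=E(X)$, one makes independent and identically distributed (iid) runs, the $i$th of which takes time $\tau_i$ and returns $X_i$. The output and the run time may be dependent. Let $N(c)$ be the number of runs finished within a budget $c$, and let $\bar X_{N(c)}$ be their average. If $E(\tau)$ and $\mathrm{Var}(X)$ are finite, then

$$c^{1/2}(\bar X_{N(c)}-z)\Rightarrow\sqrt{E(\tau)\mathrm{Var}(X)}\,N(0,1); \tag{1}$$

see [5, 6]. Zheng, Blanchet and Glynn [16] found counterparts of (1) for $E(\tau)=\infty$. For example, if $X$ has finite variance and $\tau$ has a Pareto tail of index $\alpha<1$, the error has the subcanonical order $c^{-\alpha/2}$.

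Both theories assume that each run is finished before the next begins. With heavy tails this is a real restriction, because a few long runs consume most of the budget. This paper asks whether a subcanonical rate is a property of the sampler, or only of the order in which its work is done. We leave the sampler untouched, but let the simulator suspend, resume or abandon runs at no cost.

The answer depends on the number $q$ of moments of the output. For $1<q\le\infty$, put

$$p=\min\Big(1,\frac{q}{2(q-1)}\Big),\qquad r_q(c)=\Big(E\big(\min(1,\tau/c)^p\big)\Big)^{1-1/q}, \tag{2}$$

with $p=1/2$ and $1/q=0$ when $q=\infty$. Fix any law for $\tau$, and consider the worst case over joint laws with $\|X-z\|_q\le1$. We show that the smallest attainable error, measured in probability, is $r_q(c)$ up to absolute constants, once $c\ge 3$ and $P(\tau>c/3)\le1/8$. For $q\ge2$,

$$r_q(c)^2=\frac{\|\tau\wedge c\|_p}{c},\qquad\text{where }\|Y\|_p=(E|Y|^p)^{1/p}.$$

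So the mean run time in (1) is replaced by a power mean of order $p\in[1/2,1]$, and the canonical rate is attainable in the worst case exactly when $E(\tau^p)<\infty$.

At $q=2$ this shows that the finite variance rates of [16] are minimax. For bounded outputs and a Pareto tail of index $\alpha<1$, the rate $c^{-\alpha/2}$ improves to $c^{-1/2}$, $c^{-1/2}\log c$ or $c^{-\alpha}$, according as $\alpha$ is above, equal to or below $1/2$.

Killing runs at random and reweighting the survivors is the classical device of Russian roulette [6]. Prangle [12] derives the optimal square-root rule for one killing decision and for cost-aware importance sampling. Rhee and Glynn [13] optimize a random truncation level when the variances and costs are given, and Kahalé [7] solves that optimization by a convex hull, which we also use. These results optimize within a given family of estimators with finite mean cost. Luby, Sinclair and Zuckerman [10] find optimal restart schedules when the goal is a single finished run, so that selection bias plays no role.

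The closest rate result known to us comes from data procurement. Abernethy et al. [1, Theorem 4.1] obtain matching regret bounds governed by an average of square roots of costs, as in (2) with $q=\infty$. In their model, costs and loss gradients are bounded, a declined observation is free, the budget holds in expectation, and a rough value of the governing average is supplied. Here run times may have any tail, outputs may be unbounded, unfinished work is charged, and the budget is strict. Our rate-optimal procedure needs no prior information, and our lower bounds cover all adaptive schedules and all estimators.

Section 2 proves the lower bound and analyzes a simple schedule tuned to $q$ (Theorem 1), and then removes the need to know $q$ (Theorem 2). For $q>2$, under a slow variation condition that includes $E(\tau^p)<\infty$, it gives a CLT (Theorem 3) and the exact minimax constant (Theorem 4). Section 3 applies the theory to the debiased MLMC estimators of [16]. Section 4 treats random walk excursions.

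## 2 The Key Rate and Limit Theorems When Runs Can Be Suspended

Time is counted in steps, so $c$ and $\tau$ are positive integers. There is an unlimited supply of iid runs. Run $k$ finishes and reveals $X_k$ when it has received $\tau_k$ steps. Until then it reveals only that it is unfinished.

A *procedure* with budget $c$ executes at most $c$ steps. It gives each step to a new or suspended run, chosen using past observations and independent randomization. It then reports an estimate $\hat z$. Only steps are charged.

Given the law of $\tau$, let $\mathcal P_q$ be the set of joint laws of $(X,\tau)$ with that marginal and with $\|X-z\|_q\le1$. Write

$$\tilde\tau=\tau\wedge c,\quad a(t)=P(\tau\ge t),\quad A(t)=\sum_{s\le t}a(s)=E(\tau\wedge t),\quad \ell=\ell(c)=E(\tilde\tau^p).$$

Sums over $t$ run from $1$ to $c$, $I(\cdot)$ denotes an indicator, and $0/0=0$.

For $q\ge2$ we have $p(1-1/q)=1/2$ and $(1-p)/p=1-2/q$. Hence $r_q(c)=\ell^{1-1/q}/\sqrt c$. Also, Hölder's inequality gives, for any positive function $\psi$ and event $\mathcal E$,

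$$E\big(Y^2\psi(\tilde\tau)^{1-p};\mathcal E\big)\le\|Y\|_q^2\,E\big(\psi(\tilde\tau)^p;\mathcal E\big)^{1-2/q}. \tag{3}$$

Since $k^p\le\sum_{t\le k}t^{p-1}\le k^p/p$, we also have

$$\ell\le\sum_ta(t)t^{p-1}\le\ell/p\le2\ell. \tag{4}$$

All our upper bounds use one family of schedules. Let $w$ be positive and nondecreasing on $\{1,\dots,c\}$, and let $U_1<U_2<\cdots$ be the points of an independent unit rate Poisson process. The *$w$-schedule* gives step $t$ of run $k$ the due date $U_kw(t)$. It executes steps in order of due date, breaking ties by $t$. Let $u_c$ be the due date of the $c$th step executed, and let $\mathcal K$ be the set of runs then finished. Put

$$z_w(c)=\frac{\sum_{k\in\mathcal K}w(\tau_k)X_k}{\sum_{k\in\mathcal K}w(\tau_k)}.$$

For $q\ge2$, the *power schedule* is $w(t)=t^{1-p}$. It uses neither $c$ nor the law of $\tau$. At $q=2$ it yields $\bar X_{N(c)}$. At $q=\infty$ it advances run $k$ at a speed roughly proportional to $k^{-2}$, much as in Levin's universal search [9], and weights outputs by $\sqrt{\tau_k}$. Tilting a distribution by rescaling Poisson points is a known device; see [11].

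For $f=f(X,\tau)$, define

$$S_f(u)=\sum_kw(\tau_k)f(X_k,\tau_k)\,I(\tau_k\le c,\ U_kw(\tau_k)\le u).$$

Let $C(u)$ count the pairs $(k,t)$ with $t\le\tau_k\wedge c$ and $U_kw(t)\le u$. Then $u_c\le u$ if and only if $C(u)\ge c$. Distinct runs almost surely have distinct due dates, so the weighted sum of $f$ over $\mathcal K$ is either $S_f(u_c)$ or $S_f(u_c-)$.

**Lemma 1** *Put $m=\sum_ta(t)/w(t)$. Then*

$$E\,C(u)=um,\qquad \mathrm{Var}\,C(u)\le2u\sum_t\frac{t\,a(t)}{w(t)},\qquad P(u_c\le u)\le\frac{um}{c}. \tag{5}$$

*For integrable $f$, the process $S_f$ is compound Poisson with mean $uE(f;\tau\le c)$ and variance $uE(f^2w(\tau);\tau\le c)$. For $y>0$,*

$$P\Big(\sup_{v\ge u}\Big|\frac{S_f(v)}v-E(f;\tau\le c)\Big|>y\Big)\le\frac{E(f^2w(\tau);\tau\le c)}{uy^2},\qquad P\Big(\sup_{v\ge u}\frac{S_{|f|}(v)}v>y\Big)\le\frac{E|f|}{y}. \tag{6}$$

*Proof* The triples $(U_k,X_k,\tau_k)$ form a Poisson process with intensity $du\otimes P$. Run $k$ contributes at least $t$ to $C(u)$ exactly when $\tau_k\wedge c\ge t$ and $U_k\le u/w(t)$. Campbell's formulas therefore give the mean $um$ and the variance $u\sum_t(2t-1)a(t)/w(t)$. Markov's inequality completes (5).

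The triples $(U_kw(\tau_k),X_k,\tau_k)$ with $\tau_k\le c$ form a Poisson process with intensity $dv\otimes w(\tau)^{-1}I(\tau\le c)\,dP$. This identifies $S_f$. Since $S_f$ is an integrable Lévy process, $S_f(v)/v$ is a reverse martingale, and (6) follows from Doob's maximal inequality. □

**Theorem 1** *Fix any law of $\tau$ and any budget $c$.*

*(a) Let $1<q\le\infty$. Every procedure, even one that is told all the $\tau_k$ in advance, satisfies*

$$\sup_{P\in\mathcal P_q}P\big(|\hat z-z|>r_q(c)/6\big)\ge1/4.$$

*(b) Let $2\le q\le\infty$ and $0<\varepsilon\le1$. The power schedule satisfies*

$$\sup_{P\in\mathcal P_q}P\big(|z_w(c)-z|>\varepsilon\big)\le13\,r_q(c)/\varepsilon.$$

*Proof* Write $r=r_q(c)$, $y=\tilde\tau/c$ and $\rho=E(y^p)$, so that $r=\rho^{1-1/q}$.

For (a), it suffices to find two laws $P_0,P_1\in\mathcal P_q$ whose means differ by more than $r/3$, and under which the observations are within total variation distance $1/2$. The two events $\{|\hat z-z|\le r/6\}$ are then disjoint, so their respective probabilities sum to at most $3/2$. The budget forces $\sum_{k\in\mathcal K}y_k\le1$, where $\mathcal K$ is the set of finished runs.

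Suppose $q\ge2$. Under $P_\theta$, let $X=\frac12(y^p/\rho)^{1/q}\xi$, where $\xi=\pm1$ and $E_\theta(\xi\mid\tau)=\tanh(\theta\sqrt y)$. Then $\|X\|_q=1/2$, so $P_\theta\in\mathcal P_q$. The mean is zero under $P_0$. Since $p/q+1/2=p$, it is at least $\frac12\tanh(1)\,r>r/3$ under $P_1$. The log likelihood ratio of the observations is

$$\sum_{k\in\mathcal K}\big(\xi_k\sqrt{y_k}-\log\cosh\sqrt{y_k}\big).$$

Under $P_0$, each sign is fair at the moment it is revealed. The Kullback–Leibler divergence is therefore $E_0\sum_{k\in\mathcal K}\log\cosh\sqrt{y_k}\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$.

Suppose $q<2$, so that $p=1$. Let $X=0$ under $P_0$. Under $P_1$, given $\tau$, let $X=\frac12(\rho/2)^{-1/q}$ with probability $y/2$ and $X=0$ otherwise. Again $\|X\|_q=1/2$, and the mean is $\frac12(\rho/2)^{1-1/q}>r/3$. On histories in which all outputs vanish, the likelihood ratio is $\prod_{k\in\mathcal K}(1-y_k/2)\ge1/2$. This proves (a).

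For (b), we may assume $r\le\varepsilon/13$. Take $u=3rc/(\varepsilon\ell)$. By (4) and (5), $P(u_c\le u)\le6r/\varepsilon$. By (3), both $f=X-z$ and $f=1$ satisfy

$$u^{-1}E(f^2w(\tau);\tau\le c)\le\ell^{1-2/q}/u=\varepsilon r/3.$$

Apply (6) to these two functions with thresholds $\varepsilon/2$ and $1/4$, respectively. The three exceptional events have total probability at most $(6+4/3+16/3)r/\varepsilon<13r/\varepsilon$. Both $P(\tau>c)$ and $|E(X-z;\tau\le c)|$ are at most $P(\tau>c)^{1-1/q}\le r$. Off the exceptional events, it follows that

$$|z_w(c)-z|\le\frac{\varepsilon/2+\varepsilon/13}{3/4-1/13}<\varepsilon.\qquad\square$$

*Remark 1* Frequent switching is not needed for (b). If the argument of $w$ is rounded up to a power of two, run $k$ is suspended at most $\lceil\log_2\tau_k\rceil$ times. The same proof then gives (b) with 16 in place of 13.

A simulator seldom knows which $q$ is best for the problem at hand. We show next that not knowing it costs only a constant factor. The following procedure has three stages, each with budget $c$.

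1. Make one run, and call its output $X_0$. If it does not finish, report 0. For all later runs, write $Y=X-X_0$.

2. Make pilot runs one after another, and let $N$ be the number that finish. For $t\le c$, put
$$\hat a(t)=1+\sum_{i\le N}I(\tau_i\ge t),\quad \hat A(t)=\sum_{s\le t}\hat a(s),\quad \hat T(t)=\sum_{i\le N}Y_i^2I(\tau_i\ge t),$$
$$g(t)=\big(\hat T(t)/\hat A(t)\big)^{1/2},\qquad D=\sum_tg(t)\hat a(t).$$

3. Apply the $w$-schedule to fresh runs, with $1/w(t)=1+c\,g(t)/D$. Report
$$\hat z=X_0+u_c^{-1}\sum_{k\in\mathcal K}w(\tau_k)Y_k.$$

The *adaptive procedure* with budget $c\ge3$ is this procedure with $\lfloor c/3\rfloor$ steps per stage.

**Theorem 2** *For each $\delta\in(0,1)$ there is a constant $K_\delta$, depending only on $\delta$, with the following property. For every $c\ge3$, every $q\in(1,\infty]$ and every law of $(X,\tau)$ with $\|X\|_q<\infty$, the adaptive procedure satisfies*

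$$P\big(|\hat z-z|>K_\delta\|X-z\|_q\,r_q(c)\big)\le\delta+P(\tau>c/3).$$

Some term like the last one is unavoidable, since nothing is known about $z$ until a run finishes.

*Proof* Because $p(1-1/q)\le1/2$, we have $r_q(\lfloor c/3\rfloor)\le\sqrt5\,r_q(c)$. We may therefore let $c$ denote the budget of each stage. Write $x\lesssim y$ when $x\le Ky$ for some $K$ depending only on $\delta$. We discard the event that the first run does not finish. We also discard a fixed number of events of probability at most $\delta$ each, which is harmless after renaming $\delta$.

Discard $\{|X_0-z|>\|X-z\|_q/\delta\}$ and condition on $X_0$. Then $\|Y\|_q\lesssim\|X-z\|_q$. Put $n=c/A(c)\ge1$. Since $p\le1$,

$$P(\tau>c)\le1/n\qquad\text{and}\qquad n^{1/q-1}\le r_q(c). \tag{7}$$

We shall use two elementary facts. First, if $y_j\ge0$ have partial sums $Z_j$, then

$$\sqrt{Z_k}\le\sum_{j\le k}y_j/\sqrt{Z_j}\le2\sqrt{Z_k}. \tag{8}$$

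Second, if every partial sum of $(x_t)$ is at most the corresponding partial sum of $(y_t)$, then $\sum h_tx_t\le\sum h_ty_t$ for all nonincreasing $h\ge0$. We refer to this as summation by parts.

*The pilot.* Extend the pilot runs to an infinite iid sequence. Put $k=\lfloor\delta n\rfloor+1$ and $k_1=\lfloor2n/\delta\rfloor\ge k$. Markov's inequality for $\sum_{i<k}(\tau_i\wedge c)$ gives $P(N<k-1)\le\delta$. Wald's identity gives $E(N+1)A(c)\le2c$, so $P(N>k_1)\le\delta$. Discard both events.

Let $R_j(t)=\sum_{i\le j}I(\tau_i\ge t)$. As $t$ increases, $R_j$ evolves by binomial thinning. A binomial variable $B$ with parameters $j$ and $\theta$ satisfies $E(1/(1+B))\le1/((j+1)\theta)$. Consequently

$$\frac{k\,a(t)}{1+R_{k-1}(t)}\qquad\text{and}\qquad\frac{R_{k_1}(t)}{k_1a(t)}$$

are nonnegative supermartingales in $t$, both starting from 1. Discard the events that they ever exceed $1/\delta$. Concavity of $A$ gives $t\le nA(t)$ for $t\le c$. Hence

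$$n\,a(t)\lesssim\hat a(t),\qquad\hat A(t)\lesssim nA(t)\qquad(t\le c). \tag{9}$$

The first bound shows that the third stage has $m\lesssim A(c)+c/n=2c/n$. By (5), after discarding one more event, $u_c>u$ for a deterministic $u\gtrsim n$.

Define

$$T_j(t)=\sum_{i\le j}Y_i^2I(t\le\tau_i\le c),\qquad J_j=\sum_t\sqrt{T_j(t)}\,\frac{a(t)}{\sqrt{A(t)}},\qquad J=E(J_{k_1}).$$

Then $T_{k-1}\le\hat T\le T_{k_1}$. By (8) and (9), the partial sums of $\hat a/\hat A^{1/2}$ are $\lesssim\sqrt n$ times those of $a/A^{1/2}$. Summation by parts gives $D\lesssim\sqrt n\,J_{k_1}$. By Markov's inequality we may therefore assume that

$$D\lesssim\sqrt n\,J. \tag{10}$$

Let $E'$ denote expectation over a fresh pair $(Y,\tau)$, with the pilot sequence held fixed. Split $YI(\tau\le c)=Y'+Y''$, where

$$Y'=Y\,I\big(\tau\le c,\ Y^2\le4T_{k-1}(\tau)\big).$$

*The part not anticipated by the pilot.* Call $i\le k$ exceptional if $\tau_i\le c$ and

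$$Y_i^2>4\sum_{j\le k,\ j\ne i}Y_j^2I(\tau_i\le\tau_j\le c).$$

If $i\ne j$ are both exceptional and $\tau_i\le\tau_j$, then $|Y_i|>2|Y_j|$. The exceptional $|Y_i|$ therefore sum to at most $2\max_{i\le k}|Y_i|$. Let the $k$th pair play the role of the fresh pair. Exchangeability then gives

$$E\big(E'|Y''|\big)\le\frac2k\,E\max_{i\le k}|Y_i|\le2\|Y\|_q\,k^{1/q-1}\lesssim\|Y\|_q\,r_q(c). \tag{11}$$

*The part anticipated by the pilot.* Where $Y'\ne0$, we have $w(\tau)\le D/(c\,g(\tau))$. By (9),

$$E'\big(Y'^2w(\tau)\big)\lesssim\frac{D\sqrt n}{c}\,Q,\qquad Q=E'\Big(Y'^2\sqrt{A(\tau)/T_{k-1}(\tau)}\Big).$$

Where $Y'\ne0$, we also have $T_{k-1}(\tau)+Y^2\le5T_{k-1}(\tau)$. Use exchangeability, and then the left inequality of (8), to obtain

$$E(Q)\le\frac{\sqrt5}{k}\,E\sum_{i\le k}\frac{Y_i^2\sqrt{A(\tau_i)}\,I(\tau_i\le c)}{\sqrt{T_k(\tau_i)}}\le\frac{\sqrt5}{k}\,E\sum_t\frac{a(t)}{\sqrt{A(t)}}\sum_{i\le k}\frac{Y_i^2I(t\le\tau_i\le c)}{\sqrt{T_k(\tau_i)}}.$$

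List the runs in decreasing order of $\tau_i$. The right inequality of (8) then bounds the inner sum by $2\sqrt{T_k(t)}$. Thus $E(Q)\le2\sqrt5\,E(J_k)/k\lesssim J/n$. By Markov's inequality and (10), we may assume that

$$E'\big(Y'^2w(\tau)\big)\lesssim J^2/c. \tag{12}$$

*The error.* Since $u_c>u$,

$$|\hat z-z|\le\sup_{v\ge u}\Big|\frac{S_{Y'}(v)}v-E'Y'\Big|+\sup_{v\ge u}\frac{S_{|Y''|}(v)}v+E'|Y''|+E(|Y|;\tau>c).$$

Apply (6) conditionally on the pilot, and use (7), (11), (12) and Markov's inequality. After discarding three further events,

$$|\hat z-z|\lesssim J/\sqrt{nc}+\|Y\|_q\,r_q(c).$$

It remains to show that $J\lesssim\sqrt{nc}\,\|Y\|_q\,r_q(c)$. If $q<2$, then (8) gives

$$J\le2\sqrt{A(c)}\,E\Big(\sum_{i\le k_1}|Y_i|^q\Big)^{1/q}\lesssim\sqrt{c/n}\;n^{1/q}\|Y\|_q,$$

which suffices by (7).

Suppose $q\ge2$. For $j\ge0$, let $\mathcal I_j=\{t\le c:2^j\le A(t)<2^{j+1}\}$ and $v_j=E(Y^2;\tau\in\mathcal I_j)$. The sum of $a/A^{1/2}$ over $\mathcal I_i$ is at most $2\cdot2^{i/2}$. By Jensen's inequality,

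$$\frac{J}{\sqrt{k_1}}\le2\sum_i2^{i/2}\sum_{j\ge i}\sqrt{v_j}\le7\sum_j\sqrt{2^jv_j}\le7\Big(\sum_j2^js_j^{p-1}\Big)^{1/2}\Big(\sum_jv_js_j^{1-p}\Big)^{1/2}.$$

Here $s_j=\min\mathcal I_j$, and empty $\mathcal I_j$ are omitted. Since $\sum_{j:s_j\le t}2^j\le2A(t)$, summation by parts and (4) bound the first sum on the right by $4\ell$. By (3), the second is at most $\|Y\|_q^2\ell^{1-2/q}$. Hence $J\le14\sqrt{k_1c}\,\|Y\|_q\,r_q(c)$, as required. □

We now turn to limit laws and exact constants. For the rest of this section $2<q\le\infty$, so that $1/2\le p<1$. The law of $\tau$ is fixed and satisfies the following condition.

**A1.** The function $\ell(c)=E((\tau\wedge c)^p)$ is slowly varying as $c\to\infty$.

This holds if $E(\tau^p)<\infty$. By Karamata's theorem [3], it also holds if $P(\tau>t)$ is regularly varying with index $-p$. For each fixed $\eta>0$, A1 implies

$$c^pP(\tau>\eta c)=o(\ell),\qquad c^{p-1}A(c)=o(\ell). \tag{13}$$

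The first relation follows from $\ell(x)-\ell(x/2)\ge(1-2^{-p})x^pP(\tau>x)$. The second then follows from $A(c)\le(\eta c)^{1-p}\ell+cP(\tau>\eta c)$, on letting $\eta\downarrow0$.

The exact constant involves the marginal cost of obtaining one more finished run. Let $\pi(t)=P(\tilde\tau=t)$, and let $c'$ be the largest possible value of $\tilde\tau$. Set $t_0=0$. While $t_{j-1}<c'$, let $t_j$ be the largest $t\in(t_{j-1},c']$ that minimizes

$$\sum_{t_{j-1}<s\le t}a(s)\Big/\sum_{t_{j-1}<s\le t}\pi(s).$$

Let $\lambda$ equal this minimum on the block $(t_{j-1},t_j]$, and let $\lambda=\lambda(c')$ beyond $c'$. This is the convex hull construction of [7], applied to the total time on test curve [2]. The value $\lambda(1)$ is the optimal restart cost of [10] for $\tilde\tau$. Define

$$V(c)=\|\lambda(\tilde\tau)\|_p.$$

We have $\lambda\ge1$ because $\pi\le a$, and $\lambda\le c$ by the choice $t=c'$. Also $\lambda$ is nondecreasing, since otherwise merging two adjacent blocks would lower a minimum. By construction,

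$$\sum(a-\lambda\pi)\ \text{ is nonnegative over each initial segment of a block, and zero over the block.} \tag{14}$$

In particular, $E(\lambda(\tilde\tau))=A(c)=E(\tilde\tau)$.

We consider the weights $w=\psi^{1-p}$ for two choices of $\psi$. The choice $\psi(t)=t$ gives the power schedule, and we call $\psi=\lambda$ the *hull schedule*. For either choice, put

$$\mu=E(\psi(\tilde\tau)^p),\qquad V_\psi=m\,\mu^{1-2/q},$$

with $m$ as in Lemma 1. Write $V_{\rm pow}$ for the value of $V_\psi$ under the power schedule. Call $\phi\ge0$ *admissible* if $\sum_{s\le t}\phi(s)\pi(s)\le A(t)$ for all $t\le c$.

**Lemma 2** *Every admissible $\phi$ satisfies $\|\phi(\tilde\tau)\|_p\le V(c)$. Moreover,*

$$\|\tilde\tau\|_p\le V(c)=V_\lambda\le V_{\rm pow}\le\|\tilde\tau\|_p/p,$$

*and both schedules have $m,\mu\in[\ell,2\ell]$.*

*Proof* For admissible $\phi$, summation by parts gives $E(\phi\psi^{p-1})\le m$, all functions being evaluated at $\tilde\tau$. By Hölder's inequality, $E(\phi^p)\le m^p\mu^{1-p}$. That is, $\|\phi(\tilde\tau)\|_p\le V_\psi$.

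For $\psi=\lambda$, (14) gives $m=\mu$, so $V_\lambda=\mu^{1/p}=V(c)$. Both $\phi(t)=t$ and $\phi=\lambda$ are admissible. Together with (4), this yields all the claims. □

Define the standard error estimate

$$\hat s(c)=\Big(\sum_{k\in\mathcal K}w(\tau_k)^2(X_k-z_w(c))^2\Big)^{1/2}\Big/\sum_{k\in\mathcal K}w(\tau_k).$$

**Theorem 3** *Suppose $2<q\le\infty$ and A1 holds. Use either schedule, and let the joint law in $\mathcal P_q$ depend on $c$. Put*

$$v(c)=\mu^{2/q-1}E\big((X-z)^2w(\tau);\tau\le c\big),$$

*which lies in $[0,1]$ by (3). Along any sequence $c\to\infty$ on which $v(c)\to v$,*

$$\sqrt{c/V_\psi}\,\big(z_w(c)-z\big)\Rightarrow\sqrt v\,N(0,1)\qquad\text{and}\qquad c\,\hat s(c)^2/V_\psi\Rightarrow v.$$

*Proof* Put $Y=X-z$, $u^*=c/m$ and $b^2=u^*\mu^{1-2/q}$. Then $b/u^*=(V_\psi/c)^{1/2}\to0$ and $b^2\ge c\mu^{-2/q}/2$.

We first show that $u_c/u^*\Rightarrow1$. For both schedules,

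$$\sum_{t>\eta c}a(t)/w(t)\le2c^pP(\tau>\eta c)=o(m).$$

For the power schedule, the inequality follows from $\sum_tt^{p-1}\le2c^p$. For the hull schedule, (14) bounds the sum by $E(\lambda(\tilde\tau)^p;\tilde\tau>\eta c)$. As $\eta$ is arbitrary, $\sum_tt\,a(t)/w(t)=o(cm)$. By (5) and Chebyshev's inequality, $C(xu^*)/c\Rightarrow x$ for each $x>0$. This proves the claim.

Next we verify the Lindeberg condition

$$\frac{u^*}{b^2}\,E\big(Y^2w(\tau);\ \tau\le c,\ w(\tau)|Y|>\varepsilon b\big)\to0\qquad(\varepsilon>0). \tag{15}$$

By (3), it is enough to show that $E(\psi^p;w|Y|>\varepsilon b)=o(\mu)$, with $\psi$ and $w$ evaluated at $\tilde\tau$. By (13), the event $\{\psi>\eta c\}$ contributes at most $(\eta c)^{p-1}A(c)=o(\mu)$. If $q<\infty$, then $p+q(1-p)=q/2$, so the event $\{\psi\le\eta c\}$ contributes at most

$$(\varepsilon b)^{-q}E\big(\psi^{q/2}|Y|^q;\psi\le\eta c\big)\le(2\eta/\varepsilon^2)^{q/2}\mu.$$

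If $q=\infty$, it contributes nothing once $2\eta<\varepsilon^2$. Letting $\eta\downarrow0$ proves (15).

The variance of $S_Y(u^*)/b$ is $v(c)$. Its mean tends to zero, because (13) gives

$$|E(Y;\tau\le c)|\le P(\tau>c)^{1-1/q}=o(b/u^*).$$

Expanding the compound Poisson characteristic function and using (15), we obtain $S_Y(u^*)/b\Rightarrow\sqrt v\,N(0,1)$.

Over the interval $|u-u^*|\le\eta u^*$, the increment of $S_Y/b$ has variance at most $2\eta$. Kolmogorov's inequality therefore lets us replace $u^*$ by $u_c$ or $u_c-$. By (3) and (6), $S_1(u)/u\Rightarrow1$ uniformly in $u\ge u^*/2$. The denominator of $z_w(c)$ is thus asymptotic to $u^*$ in probability, and the CLT follows.

For the second assertion, consider the sum of the squared jumps of $S_Y/b$ up to time $xu^*$. By (15), jumps larger than $\varepsilon$ contribute $o(1)$ in mean. The others contribute a term with mean $xv+o(1)$ and variance at most $x\varepsilon^2$. So the sum converges to $xv$ in probability. By monotonicity in $x$,

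$$b^{-2}\sum_{k\in\mathcal K}w(\tau_k)^2Y_k^2\Rightarrow v.$$

Finally, $b^{-2}\sum_{k\in\mathcal K}w(\tau_k)^2$ is tight, since by (3) the corresponding sum up to time $2u^*$ has mean at most 2. As $z_w(c)-z\Rightarrow0$, the triangle inequality allows $z$ to be replaced by $z_w(c)$. □

**Corollary 1** *Fix the law of $(X,\tau)$, and use the power schedule.*

*(a) If $2<q\le\infty$, $0<\|X-z\|_q<\infty$ and $E(\tau^p)<\infty$, then*

$$c^{1/2}(z_w(c)-z)\Rightarrow\Big(E\Big(\sum_{t\le\tau}t^{p-1}\Big)\,E\big((X-z)^2\tau^{1-p}\big)\Big)^{1/2}N(0,1).$$

*(b) Let $q=\infty$. Suppose that $X$ is bounded, A1 holds, $E\sqrt\tau=\infty$, and $E((X-z)^2\mid\tau>t)\to\sigma_\infty^2>0$. Then*

$$\frac{\sqrt c}{\ell(c)}\,(z_w(c)-z)\Rightarrow\sqrt2\,\sigma_\infty N(0,1).$$

*In both cases, the interval $z_w(c)\pm x\,\hat s(c)$ has limiting coverage $P(|N(0,1)|\le x)$.*

*Proof* Rescale $X$ so that its law belongs to $\mathcal P_q$. In case (a), $m$, $\mu$ and $v(c)$ have finite positive limits. In case (b), $m\sim2\ell$ and $\mu=\ell$. Also

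$$E\big((X-z)^2\sqrt{\tilde\tau}\big)=\tfrac12\int_0^ct^{-1/2}E\big((X-z)^2;\tau>t\big)\,dt\sim\sigma_\infty^2\ell,$$

so $v(c)\to\sigma_\infty^2$ by (13). Now apply Theorem 3. □

**Theorem 4** *Suppose $2<q\le\infty$ and A1 holds.*

*(a) For every $x>0$,*

$$\lim_{c\to\infty}\ \inf_{\text{procedures}}\ \sup_{P\in\mathcal P_q}P\Big(|\hat z-z|>x\sqrt{V(c)/c}\Big)=P(|N(0,1)|>x).$$

*The hull schedule, which uses the law of $\tau$, attains this limit.*

*(b) If $P(\tau>t)$ is regularly varying with index $-p$ and $E(\tau^p)=\infty$, then $V(c)\sim\|\tau\wedge c\|_p/p$, and the power schedule also attains the limit.*

*Proof* For the upper bound in (a), choose nearly worst laws for the hull schedule. Apply Theorem 3 along subsequences on which $v(c)$ converges, noting that every limit is at most 1.

For the lower bound, use (13) to choose $L=o(c)$ with $L^{p-1}A(c)=o(\ell)$. Put $\phi=\lambda I(\lambda\le L)$ and $\mu'=E(\phi(\tilde\tau)^p)$. Since $E(\lambda^p;\lambda>L)\le L^{p-1}A(c)$, we have $\mu'\sim V(c)^p$. Fix $\varepsilon\in(0,1)$, and let

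$$\Lambda=c^{-1}\sum_{k\in\mathcal K}\phi(\tau_k).$$

We claim that, for every procedure and every law in $\mathcal P_q$,

$$P(\Lambda>1+\varepsilon)\le L/(c\varepsilon^2). \tag{16}$$

The proof is an accounting argument in the spirit of Weber [15]. Put $\Psi(0)=\Psi(c')=0$, and for $0<t<c'$ put

$$\Psi(t)=\frac1{a(t+1)}\sum_{s\le t}\big(a(s)-\lambda(s)\pi(s)\big)I(\lambda(s)\le L).$$

By (14), the sum is nonnegative, and it vanishes if $\lambda(t)>L$. Otherwise it equals the sum of $\lambda\pi-a$ over the rest of the block containing $t$, which is at most $\lambda(t)a(t+1)$. Thus $0\le\Psi(t)\le\phi(t)$.

Assign the value $\Psi(t)$ to a run that has received $t<\tilde\tau$ steps, and the value $\phi(\tilde\tau)$ to a run that has received $\tilde\tau$ steps. Suppose a run is given its $t$th step. Conditionally on the whole past, its new value is $\phi(t)$ with probability $\pi(t)/a(t)$, and $\Psi(t)$ otherwise. The conditional mean of the increment is $I(\lambda(t)\le L)\le1$. Its conditional variance is at most $L\phi(t)\pi(t)/a(t)$.

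The final total value of all runs is therefore at most $c$ plus a mean zero martingale. The variance of this martingale is at most $L$ times the expected sum of the terminal values $\phi(\tilde\tau)$ collected, and hence at most $Lc$. The total value is at least $c\Lambda$, so Chebyshev's inequality gives (16).

We finish with a Bayesian argument of the usual local minimax type; compare [14, Chap. 8]. Fix $H>0$. For $|\theta|\le H$, define $P_\theta$ by

$$X=(1-\varepsilon)\big(\phi(\tilde\tau)^p/\mu'\big)^{1/q}\,\xi,\qquad\xi=\pm1,\qquad E_\theta(\xi\mid\tau)=\tanh\big(\theta\sqrt{\phi(\tilde\tau)/c}\big),$$

where $X=(1-\varepsilon)\xi$ if $q=\infty$. Since $\phi\le L=o(c)$, the mean satisfies

$$z(\theta)=(1-\varepsilon+o(1))\,\theta\sqrt{V(c)/c}$$

uniformly in $\theta$. It tends to zero and $\|X\|_q=1-\varepsilon$, so $P_\theta\in\mathcal P_q$ for large $c$. Up to terms free of $\theta$, the log likelihood is

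$$\sum_{k\in\mathcal K}\Big(\theta\xi_k\sqrt{\phi(\tau_k)/c}-\log\cosh\big(\theta\sqrt{\phi(\tau_k)/c}\big)\Big).$$

Its second derivative is at least $-\Lambda$.

Let $\theta$ be uniform on $[-H,H]$. Put $\hat\theta=\hat z\sqrt{c/V(c)}/(1-\varepsilon)$ and $x'=x/(1-\varepsilon)+\varepsilon$. For large $c$, the event $|\hat z-z(\theta)|\le x\sqrt{V(c)/c}$ implies $|\hat\theta-\theta|\le x'$.

Fix $B>x'$, and suppose that $\Lambda\le1+\varepsilon$ and $|\hat\theta|\le H-B$. For $|y|\le B$, the posterior density at $\hat\theta+y$ then has the form $e^{-(1+\varepsilon)y^2/2}G(y)$, with $G$ log-convex. The function $G(y)+G(-y)$ is even and convex, so it is nondecreasing on $[0,B]$. The posterior probability of $|\hat\theta-\theta|\le x'$ is therefore at most

$$\frac{P(|N(0,1)|\le x'\sqrt{1+\varepsilon})}{P(|N(0,1)|\le B)}. \tag{17}$$

If instead $|\hat\theta|>H-B$, then $|\hat\theta-\theta|\le x'$ forces $|\theta|>H-2B$. By (16), the prior probability of $|\hat\theta-\theta|\le x'$ is thus at most (17) plus $2B/H+o(1)$, uniformly over procedures. Let $c\to\infty$, $H\to\infty$, $B\to\infty$ and $\varepsilon\downarrow0$, in that order. This proves (a).

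For (b), Karamata's theorem gives $tP(\tau>t)\sim(1-p)A(t)$, and so $E(\tau;\tau\le t)\sim pA(t)$. For each $\varepsilon>0$ there is therefore a $t^*$ such that $tI(t^*<t<c)/(p+\varepsilon)$ is admissible for every $c$. Lemma 2, (13) and $\ell\to\infty$ give

$$V(c)\ge(1-o(1))\,\|\tilde\tau\|_p/(p+\varepsilon).$$

Lemma 2 now shows that $V(c)\sim V_{\rm pow}\sim\|\tilde\tau\|_p/p$. Theorem 3 applies to the power schedule as in (a). □

*Remark 2* By Lemma 2, the worst-case variance constant of the power schedule is always within a factor $1/p\le2$ of $V(c)$. By Jensen's inequality, $V(c)\le E(\tilde\tau)$, with equality exactly when $\lambda$ is constant. That happens exactly when $E(\tilde\tau-t\mid\tilde\tau>t)\le E(\tilde\tau)$ for all $t<c'$. So $V(c)$ equals the classical factor $E(\tilde\tau)$ precisely when a started run never has more expected work left than a new one.

## 3 Applications to Debiased MLMC

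Let $z=E(W)$, and let $W_n$ be coupled approximations with

$$\|W_n-W\|_2=O(2^{-n/2}). \tag{18}$$

This is the standard estimate for Euler schemes with step $2^{-n}$ and Lipschitz functions of the terminal value [8]. Put $W_0=0$ and $\Delta_i=W_i-W_{i-1}$. The debiased estimator of [13] is

$$X=\sum_{i=1}^M\frac{\Delta_i}{P(M\ge i)},$$

where $M$ is independent of the $\Delta_i$. It has mean $z$. As in [16], take $P(M\ge i)=2^{-\alpha(i-1)}$ with $\alpha<1$, and let a run cost $\tau=2^M$.

In [16], completion is delayed to make the tail of $\tau$ regularly varying, and the sample mean is then shown to converge at the exact rate $c^{-\alpha/2}$. For $\alpha\ge1/2$, the same runs give a nearly canonical rate once they are rescheduled. No delay is needed.

**Proposition 1** *Assume (18), and let $w(t)=t^{1-\alpha}$. If $1/2<\alpha<1$, then $z_w(c)-z=O_P(c^{-1/2}\log c)$. If $\alpha=1/2$, then $z_w(c)-z=O_P(c^{-1/2}(\log c)^2)$.*

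*Proof* Let $\alpha>1/2$. The triangle inequality gives $E((X-z)^2\mid M=n)=O(2^{(2\alpha-1)n})$. Summing over $n$ yields

$$m=O(\log c),\qquad E\big((X-z)^2w(\tau);\tau\le c\big)=O(\log c),\qquad E(|X-z|;\tau>c)=O(c^{-1/2}).$$

Also $E(w(\tau);\tau\le c)=O(\log c)$. Apply (5) and (6) with $u=\delta c/m$, for $f=X-z$ and $f=1$. With probability at least $1-\delta$ we have $u_c>u$. Uniformly in $v\ge u$, we have $S_{X-z}(v)/v=O_P(c^{-1/2}\log c)$ and $S_1(v)/v\Rightarrow1$. As $\delta$ is arbitrary, the first claim follows.

For $\alpha=1/2$, the conditional second moment is $O(n^2)$. The second and third displayed bounds become $O((\log c)^3)$ and $O(c^{-1/2}\log c)$, and the same argument applies. □

The rate $c^{-1/2}\log c$ is that of ordinary MLMC [4]. It is slightly faster than the best rate in [16], namely $c^{-1/2}(\log c)(\log\log c)^{\delta/2}$ with $\delta>1$. The point here is that it is recovered from a badly tuned sampler without changing its randomization. For $\alpha=1/2$, the index used in the experiments of [16], the rate improves from $c^{-1/4}$ to at least $c^{-1/2}(\log c)^2$.

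The scheduler need not even know $\alpha$. Suppose that (18) holds in $L^q$ for every finite $q$. Then

$$\|X\|_q\le\sum_i\|\Delta_i\|_q\,P(M\ge i)^{1/q-1}<\infty\qquad\text{whenever }\alpha(1-1/q)<1/2.$$

For such $q\ge2$ we have $\alpha<p$, so $r_q(c)=O(c^{-\alpha(1-1/q)})$. By Theorem 2, the adaptive procedure has error $O_P(c^{-1/2+\varepsilon})$ for every $\varepsilon>0$ and every $\alpha\in[1/2,1)$.

## 4 A Worked Example

Suppose that a run which reaches step $t$ finishes there with probability $\alpha/t$, where $0<\alpha<1$. Then $P(\tau>t)\sim t^{-\alpha}/\Gamma(1-\alpha)$, so $E(\tau)=\infty$.

First let $\alpha>p$. Since $a(t)=tP(\tau=t)/\alpha$, the power schedule has $m\to E(\tau^p)/\alpha$, and the function $tI(t<c)/\alpha$ is admissible. By Lemma 2, both $V(c)$ and $V_{\rm pow}$ converge to $\|\tau\|_p/\alpha$. The power schedule therefore achieves the canonical rate with the best possible worst-case constant, although it does not use $\alpha$.

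Now take $\alpha=1/2$ and $q=\infty$. Then $2\tau$ is the time at which a simple symmetric random walk first returns to the origin. A run generates one excursion, at two moves per step, and $X$ may be any bounded functional of that excursion. Here $P(\tau>t)\sim(\pi t)^{-1/2}$, so

$$\ell(c)\sim\frac{\log c}{2\sqrt\pi},\qquad V(c)\sim\frac{(\log c)^2}{2\pi}.$$

If $E((X-z)^2\mid\tau>t)\to\sigma_\infty^2>0$, Corollary 1(b) gives

$$\frac{\sqrt{2\pi c}}{\log c}\,\big(z_w(c)-z\big)\Rightarrow\sigma_\infty N(0,1),$$

together with an asymptotically valid confidence interval. By Theorem 4(b), no procedure improves on the asymptotic standard error $(\log c)/\sqrt{2\pi c}$ in the worst case over $\mathcal P_\infty$.

For comparison, generating excursions one after another finishes about $2\sqrt{c/\pi}$ of them on average, which gives an error of order $c^{-1/4}$. Take $|X-z|=1$ and $c=10^{10}$. The leading-order formulas then give standard errors of about $3\times10^{-3}$ for consecutive runs and $9\times10^{-5}$ for the power schedule. These figures evaluate the asymptotic formulas and are not simulation results.
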